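# Optimal Distributed Learning of Quantum States from Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds one copy of an unknown $d$-dimensional quantum state of rank at most $r$ and may send $c$ bits and $q$ qubits to a server. We show that the number of users needed to learn the state to trace-norm error $\varepsilon$ is
$$\Theta\!\left(\frac{rd}{\varepsilon^2}\cdot\max\Big\{1,\ \frac{r}{2^{q}},\ \frac{rd}{2^{c+2q}}\Big\}\right).$$
For users who share no entanglement with one another, this answers a question of Chen, Doosti, Sweke and Wadhwa. Our protocol is non-interactive and uses no shared randomness, while the lower bound allows shared randomness and classical feedback. Entanglement between each user and the server removes exactly the middle term. With entanglement and feedback together, one classical bit per user learns a pure state at the unconstrained rate once $\varepsilon\le1/d$.

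## 1 Introduction

Learning a quantum state from copies, known as tomography, is the quantum counterpart of learning a distribution from samples. A state of rank $r$ in dimension $d$ can be learned to error $\varepsilon$ from $\Theta(rd/\varepsilon^2)$ copies [OW16, HHJ+17, SSW25]. The optimal algorithms measure the copies jointly. If the copies are produced at different nodes of a network, they must first travel to one place, at a cost of $\log_2 d$ qubits each. We ask how many copies are needed when the links are narrower.

There are $n$ users, each holding one copy of the same state $\rho$ on $\mathbb C^d$, where $d\ge2$ and $\operatorname{rank}\rho\le r\le d$. Each user sends $c$ bits and $q$ qubits, with $c+q\ge1$. Throughout, $L=2^c$ and $k=2^q$. A user therefore applies an *instrument*: completely positive maps $\Phi_1,\dots,\Phi_L$ from $d\times d$ to $k\times k$ matrices whose sum preserves trace. The message is $\Phi(\rho)=\bigoplus_y\Phi_y(\rho)$. The server measures everything it holds jointly and outputs $\hat\rho$. A protocol *learns to error $\varepsilon$* if $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$ for every such $\rho$.

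In a *simultaneous* protocol the instruments are fixed in advance, possibly using shared randomness. We also consider two further resources.

- **Feedback.** Users speak once each, in order. Before a user speaks, the server may apply any instrument to its memory and announce the classical outcome. The user's instrument may depend on the announcements.
- **Entanglement assistance.** Each user shares a state with the server, independent of $\rho$ and of the other users. The user's instrument acts on the copy of $\rho$ together with the user's half of that state.

Registers and feedback alphabets are finite, but their sizes are unrestricted.

The classical problem is well understood. Learning a distribution on $d$ points from $c$-bit messages takes $\Theta(d^2/(\varepsilon^2\min\{2^c,d\}))$ users [HMÖW18, ACT20, BHÖ20]. Doosti, Sweke and Wadhwa [DSW26] and Chen, Doosti, Sweke and Wadhwa [CDSW26] developed the quantum model and studied state certification in it. The latter paper asks for a full characterization of tomography.

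Earlier results cover the extreme values of $q$. When $2^q\ge d$ there is no constraint. When $q=0$, the problem is tomography with single-copy measurements having $2^c$ outcomes [KRT17, HHJ+17, LN22, CHL+23, ADLY25]. We know of no tight bound in between. A separate line of work limits how many copies may be measured together [CLL24, KLMR26]. There each copy arrives intact, whereas here the server can measure any number of messages together but each copy is compressed first.

### 1.1 Contributions

Our main result determines the number of users up to universal constants. Let
$$\kappa=\min\{Lk^2,\ dk,\ dr\},\qquad \kappa_{\rm ent}=\min\{Lk^2,\ dr\}.$$

**Theorem 1.** *For $\varepsilon\le1/400$, learning to error $\varepsilon$ without entanglement assistance takes $\Theta\big(r^2d^2/(\kappa\varepsilon^2)\big)$ users. The upper bound is attained by a simultaneous protocol with no shared randomness. The lower bound holds with shared randomness and feedback.*

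Thus the unconstrained rate is attainable exactly when $q\ge\log_2r-O(1)$ and $c+2q\ge\log_2(rd)-O(1)$. For example, with no classical bits, each copy of a pure state can be compressed to half as many qubits at only a constant-factor cost.

**Theorem 2.** *For $\varepsilon\le1/400$, learning to error $\varepsilon$ with an entanglement-assisted simultaneous protocol takes $\Theta\big(r^2d^2/(\kappa_{\rm ent}\varepsilon^2)\big)$ users, with or without shared randomness.*

For pure states and one-bit messages, both theorems give $\Theta(d^2/\varepsilon^2)$. So neither feedback nor entanglement helps alone. Together they do.

**Theorem 3.** *Let $r=1$, $c=1$ and $q=0$. With entanglement assistance and one round of feedback, $O(d/\varepsilon^2+d^3)$ users suffice to learn to error $\varepsilon$.*

| Setting | Rank | Users | Source |
|---|---|---|---|
| $2^q\ge d$ | any | $rd/\varepsilon^2$ | [OW16, HHJ+17, SSW25] |
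| $q=0$, $c$ unlimited | any | $r^2d/\varepsilon^2$ | [KRT17, HHJ+17, LN22] |
| $q=0$, any $c$ | $d$ | $d^4/(\varepsilon^2\min\{2^c,d\})$ | [LN22, ADLY25] |
| any $c,q$ | any | $r^2d^2/(\varepsilon^2\min\{2^{c+2q},d2^q,dr\})$ | **Theorem 1** |
| any $c,q$, assisted | any | $r^2d^2/(\varepsilon^2\min\{2^{c+2q},dr\})$ | **Theorem 2** |

*Table 1: Users needed by simultaneous protocols. Earlier bounds are quoted up to logarithmic factors, and ours up to constants.*

Our protocol applies a randomly constructed dimension reduction and then runs an optimal estimator in the small space, a pattern also used in private mean estimation [AFN+23]. Quantum dimension reduction has a substantial history. Halving the qubits of a pure state underlies quantum identification codes [Win04, HW12]. Harrow, Montanaro and Short [HMS11] preserve the trace distance of a *fixed* pair of rank-$r$ states in dimension $O(\sqrt{rd})$. Hayden and Penington [HP20] obtain the corresponding asymptotic rate for all small subspaces. We need one map that works for all pairs, trades qubits for classical bits, and loses no logarithmic factor. We construct it using a net of eigenbases in which the first $\ell$ vectors take only $e^{O(\ell d)}$ values, for every $\ell$.

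The lower bounds control the trace of a Fisher information matrix, following [GM00, BHÖ20]; see also [KLMR26]. Without entanglement, we bound this trace at every state of the hard family, for arbitrary instruments. With entanglement, Theorem 3 rules out such a pointwise bound, and we prove a bound on average instead.

We do not treat entanglement between different users, and we do not bound the server's running time. For entanglement combined with feedback, Theorem 3 gives a separation but not a full characterization.

We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

## 2 A protocol based on uniform compression

This section proves the upper bounds in Theorems 1 and 2.

**Theorem 4.** *For every $\varepsilon\in(0,1]$ there is a simultaneous protocol with $O(r^2d^2/(\kappa\varepsilon^2))$ users, no shared randomness and no entanglement assistance that outputs a state $\hat\rho$ of rank at most $r$ with $\mathbb E\|\hat\rho-\rho\|_1\le\varepsilon/3$.*

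The protocol is built on the following map, which we construct in Section 2.1. Its output is a label in $[N]$ and a system of dimension $K$.

**Proposition 5.** *For every $\gamma\in(0,1/40]$ there is $C_\gamma\ge1$ with the following property. Let $p,d,K,N$ be positive integers with $K\ge C_\gamma p$ and $NK^2\ge C_\gamma pd$. Then there are completely positive maps $\Psi_1,\dots,\Psi_N$ from $d\times d$ to $K\times K$ matrices such that $\Psi=\bigoplus_j\Psi_j$ is trace non-increasing and*
$$\|\Psi(\Delta)\|_1\ge(1-20\gamma)\|\Delta\|_1\quad\text{for every Hermitian $\Delta$ of rank at most $p$.}$$

We also use two known facts.

1. From $u\ge1$ copies of a state $\tau$ on $\mathbb C^k$, one can produce $\hat\tau$ with $\mathbb E\|\hat\tau-\tau\|_F^2\le4k/u$ [OW16].
2. If $s$ is a power of two, then $\mathbb C^s$ has $s+1$ orthonormal bases $\{v_{b,x}\}_{x\in[s]}$, $b\in[s+1]$, such that for every matrix $A$,
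$$\sum_{b,x}|v_{b,x}^\dagger Av_{b,x}|^2=\|A\|_F^2+|\operatorname{tr}A|^2.\tag{1}$$
These are mutually unbiased bases [WF89]. For $s=1$, take the trivial basis twice.

**Parameters.** We may assume $L\ge2$ and $k^2\le rd$. Indeed, if $c=0$, use one qubit as a classical bit. If $k^2>rd$, lower $k$ to the largest power of two with $k^2\le rd$. Each change reduces $\kappa$ by a factor of at most two.

Let $C_0=C_{1/40}$, and let $K$ be the least power of two that is at least $\max\{k,2C_0r\}$. Set
$$N=\lceil2C_0rd/K^2\rceil,\qquad s=K/k,\qquad t=\lceil2880NK^2/\varepsilon^2\rceil.$$
Then
$$NK^2=O(rd),\qquad s=O(1+r/k).\tag{2}$$
Fix a map $\Psi$ from Proposition 5 with $p=2r$ and $\gamma=1/40$. Identify $\mathbb C^K=\mathbb C^s\otimes\mathbb C^k$, and for a $K\times K$ matrix $Y$ define
$$\mathcal M(Y)=\Big((v_{b,x}^\dagger\otimes I)\,Y\,(v_{b,x}\otimes I)\Big)_{b,x}.$$

As in the classical protocols [HMÖW18, ACT20], different users report different outcomes. Partition $[N]\times[s]$ into $\lceil Ns/(L-1)\rceil$ parts of size at most $L-1$. Assign $t$ users to each pair consisting of a basis $b$ and a part $\mathcal P$.

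**Algorithm 1 (user assigned to $b$ and $\mathcal P$).**

1. Apply $\Psi$. With probability $\operatorname{tr}\Psi_j(\rho)$ this gives label $j$ and a state proportional to $\Psi_j(\rho)$. With the remaining probability it fails.
2. Measure the factor $\mathbb C^s$ in basis $b$, obtaining $x$.
3. If $(j,x)\in\mathcal P$, send its position in $\mathcal P$ and the factor $\mathbb C^k$. Otherwise, or on failure, send $\bot$ and a fixed state.

**Algorithm 2 (server).**

1. For each $(b,j,x)$, let $u$ be the number of systems received with that description. Apply Fact 1 to them to get $\hat\tau$, and set $\hat\sigma_{b,j,x}=(u/t)\hat\tau$. Set it to zero if $u=0$.
2. For each $j$, let $\hat Y_j=\mathcal M^+\big((\hat\sigma_{b,j,x})_{b,x}\big)$, where $\mathcal M^+$ is the pseudoinverse. Put $\hat Y=\bigoplus_j\hat Y_j$.
3. Return a state $\hat\rho$ of rank at most $r$ that minimizes $\|\Psi(\hat\rho)-\hat Y\|_1$.

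*Proof of Theorem 4.* Let $\sigma_{b,j,x}$ be the $(b,x)$ component of $\mathcal M(\Psi_j(\rho))$, and write it as $\pi\tau$ with $\tau$ a state. The count $u$ is binomial with parameters $t$ and $\pi$. Given the classical symbols, the $u$ systems are independent copies of $\tau$. Hence
$$\mathbb E\|\hat\sigma_{b,j,x}-\sigma_{b,j,x}\|_F^2\le2\,\mathbb E\frac{4ku}{t^2}+2\,\mathbb E\Big(\frac ut-\pi\Big)^2\le\frac{10k\pi}{t}.$$

Apply (1) to each of the $k^2$ slices of $Y$ obtained by fixing its indices in $\mathbb C^k$. This shows that $\mathcal M$ does not decrease Euclidean norms. So $\mathcal M^+$ is a left inverse of norm at most one.

Let $p_j=\operatorname{tr}\Psi_j(\rho)$. For fixed $j$, the values of $\pi$ sum to $(s+1)p_j$, and therefore
$$\mathbb E\|\hat Y_j-\Psi_j(\rho)\|_F^2\le\frac{10k(s+1)p_j}{t}\le\frac{20Kp_j}{t}.$$
Since $\sum_jp_j\le1$, Cauchy–Schwarz gives
$$\mathbb E\|\hat Y-\Psi(\rho)\|_1\le\sum_j\sqrt{\frac{20K^2p_j}{t}}\le\sqrt{\frac{20NK^2}{t}}\le\frac\varepsilon{12}.$$
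The difference $\hat\rho-\rho$ has rank at most $2r$. By Proposition 5 and the choice of $\hat\rho$,
$$\|\hat\rho-\rho\|_1\le2\|\Psi(\hat\rho)-\Psi(\rho)\|_1\le4\|\hat Y-\Psi(\rho)\|_1.$$
This proves the error bound.

By (2), we have $t=O(rd/\varepsilon^2)$, and the number of groups is
$$(s+1)\Big\lceil\frac{Ns}{L-1}\Big\rceil\le2s+\frac{4NK^2}{Lk^2}=O\Big(1+\frac rk+\frac{rd}{Lk^2}\Big)=O\Big(\frac{rd}\kappa\Big).\qquad\blacksquare$$

Markov's inequality now gives the upper bound in Theorem 1.

For Theorem 2, superdense coding and teleportation let an assisted user send one bit and $q'=\lfloor(c+2q-1)/2\rfloor$ qubits. With $k'=2^{q'}$, we have $k'^2\ge Lk^2/4$ and $dk'\ge\min\{k'^2,dr\}$. Thus $\min\{2k'^2,dk',dr\}\ge\kappa_{\rm ent}/4$, and Theorem 4 gives the upper bound.

**Remark.** The protocol tolerates a misspecified rank. If $\rho$ is within trace norm $\beta$ of a state of rank at most $r$, comparing $\hat\rho$ with that state gives $\mathbb E\|\hat\rho-\rho\|_1\le5\beta+\varepsilon/3$.

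### 2.1 Compression using Gaussian Kraus operators

A direct union bound over rank-$p$ matrices costs $e^{O(pd)}$. This is too much for matrices dominated by a few eigenvalues, whose images concentrate less strongly. The next lemma lets us pay for eigenvectors one at a time. It is proved in Appendix A.1.

**Lemma 6.** *Let $\gamma\le1/40$. There are sets $\mathcal F_\ell$, $1\le \ell\le d$, of orthonormal $\ell$-tuples in $\mathbb C^d$ with $|\mathcal F_\ell|\le(3/\gamma^2)^{2d\ell}$ and the following property. For every Hermitian $\Delta$ there is $\Delta'=\sum_{i\le p'}\mu_iw_iw_i^\dagger$, with real $\mu_i$ and $p'\le\operatorname{rank}\Delta$, such that*

- *$\|\Delta-\Delta'\|_1\le5\gamma\|\Delta\|_1$;*
- *$|\mu_1|\ge\dots\ge|\mu_{p'}|$;*
- *$(w_1,\dots,w_\ell)\in\mathcal F_\ell$ for every $\ell\le p'$.*

*Proof of Proposition 5.* Put $h=\lfloor\gamma^2K/p\rfloor$ and $D=NKh$. If $C_\gamma\ge\gamma^{-2}$, then $h\ge1$ and $D\ge\gamma^2C_\gamma d/2$. For $j\in[N]$ and $a\in[h]$, let $G_{ja}$ be independent $K\times d$ matrices with independent complex Gaussian entries of variance $1/D$. Define
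$$\Psi^0(\Delta)=\bigoplus_{j}\sum_{a}G_{ja}\Delta G_{ja}^\dagger.$$

We need two events. The first is that the $D\times d$ matrix obtained by stacking the $G_{ja}$ has all its singular values in $[1-\gamma,1+\gamma]$. This has probability at least $3/4$ once $D/d$ is large enough in terms of $\gamma$ [DS01].

For the second, fix an orthonormal tuple $(w_1,\dots,w_\ell)$ with $\ell\le p$. Let $\Pi_{ji}$ project onto $\operatorname{span}\{G_{ja}w_{i'}:a\in[h],\,i'<i\}$, and set
$$z_i=\sum_{j,a}\|\Pi_{ji}G_{ja}w_i\|^2.$$
The vectors $G_{ja}w_i$ are independent, and $\operatorname{rank}\Pi_{ji}\le ph\le\gamma^2K$. Given the vectors with $i'<i$, the variable $Dz_i$ is therefore a sum of at most $\gamma^2D$ independent exponential variables of mean one. The conditional expectation of $e^{Dz_i/2}$ is then at most $2^{\gamma^2D}$, so
$$\Pr\Big[\sum_{i\le\ell}z_i>4\gamma^2\ell\Big]\le e^{-\gamma^2D\ell}.$$
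For $C_\gamma$ large enough, $\sum_\ell|\mathcal F_\ell|e^{-\gamma^2D\ell}\le1/2$. We can thus fix the $G_{ja}$ so that the first event holds and
$$\sum_{i\le\ell}z_i\le4\gamma^2\ell\quad\text{for all $\ell\le \min\{p,d\}$ and all tuples in $\mathcal F_\ell$.}\tag{3}$$
The map $\Psi=\Psi^0/(1+\gamma)^2$ is then trace non-increasing.

Now let $\Delta$ have rank at most $p$, and take $\Delta'$ from Lemma 6. Since the $|\mu_i|$ are non-increasing, summation by parts in (3), followed by Cauchy–Schwarz, gives
$$\sum_i|\mu_i|z_i\le4\gamma^2\|\Delta'\|_1,\qquad\sum_i|\mu_i|\sqrt{z_i}\le2\gamma\|\Delta'\|_1.\tag{4}$$
Define block-diagonal matrices
$$W_i=\bigoplus_j\,[G_{j1}w_i,\dots,G_{jh}w_i],\qquad\widetilde W_i=\Big(\bigoplus_j(I-\Pi_{ji})\Big)W_i.$$
Then $\Psi^0(\Delta')=\sum_i\mu_iW_iW_i^\dagger$. Also $\|W_i\|_F\in[1-\gamma,1+\gamma]$ and $\|W_i-\widetilde W_i\|_F^2=z_i$.

The ranges of the $\widetilde W_i$ are mutually orthogonal, so
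$$\Big\|\sum_i\mu_i\widetilde W_i\widetilde W_i^\dagger\Big\|_1=\sum_i|\mu_i|\big(\|W_i\|_F^2-z_i\big).$$
Moreover, $\|W_iW_i^\dagger-\widetilde W_i\widetilde W_i^\dagger\|_1\le2\|W_i\|_F\sqrt{z_i}$. Together with (4), this yields
$$\|\Psi^0(\Delta')\|_1\ge\big((1-\gamma)^2-4\gamma^2-4\gamma(1+\gamma)\big)\|\Delta'\|_1\ge(1-7\gamma)\|\Delta'\|_1.$$
Hence $\|\Psi(\Delta')\|_1\ge(1-9\gamma)\|\Delta'\|_1$. Finally, $\Psi$ contracts the trace norm of Hermitian matrices, so
$$\|\Psi(\Delta)\|_1\ge\big((1-9\gamma)(1-5\gamma)-5\gamma\big)\|\Delta\|_1\ge(1-20\gamma)\|\Delta\|_1.\qquad\blacksquare$$

## 3 Lower bounds via Fisher information

We first show how much Fisher information a successful server must collect. We then bound the contribution of one message in each model.

We may assume $r\le d/2$. Otherwise, replacing $r$ by $\lfloor d/2\rfloor$ makes learning no harder and changes the claimed bounds by a constant factor. Write $m=d-r$, so that $m\ge r$ and $m\ge d/2$.

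The quantum Fisher information of a state $\sigma$ in a Hermitian direction $\dot\sigma$ is
$$J(\sigma;\dot\sigma)=\sup_{O=O^\dagger}\big[2\operatorname{tr}(O\dot\sigma)-\operatorname{tr}(O^2\sigma)\big].$$
We use the following standard properties, which are verified in Appendix A.2.

- **(J1)** $J(\sigma;\cdot)$ is a positive semidefinite quadratic form on a linear space that contains the velocities of all smooth curves of states through $\sigma$.
- **(J2)** Applying a channel does not increase $J$.
- **(J3)** If $\sigma=WW^\dagger$ and $\dot\sigma=\dot WW^\dagger+W\dot W^\dagger$, then $J\le4\|\dot W\|_F^2$ (cf. [FI08]).
- **(J4)** If $T$ is a bounded real function of a measurement outcome, the derivative of $\mathbb ET$ along $\dot\sigma$ is at most $\sqrt{J\,\mathbb ET^2}$ in absolute value.
- **(J5)** Along smooth curves of states $\bigoplus_z\omega_z$ and $\sigma_z$, we have $J(\bigoplus_z\omega_z\otimes\sigma_z)=J(\bigoplus_z\omega_z)+\sum_z\operatorname{tr}(\omega_z)J(\sigma_z)$.

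The hard states are $P/r$, where $P$ is a projector of rank $r$. Let $\mathcal X_P=\{X:X=(I-P)XP\}$. With the inner product $\langle X,X'\rangle=\operatorname{Re}\operatorname{tr}X^\dagger X'$, this is a real space of dimension $2rm$. The velocities of curves of projectors through $P$ are the matrices $X+X^\dagger$ with $X\in\mathcal X_P$.

For a smooth map $\omega$ from states to states, let $J_P^\omega(X)$ be the Fisher information of $\omega(P/r)$ when $P$ moves with velocity $X+X^\dagger$. Let $\mathcal I(\omega,P)$ be the trace of this quadratic form on $\mathcal X_P$.

**Theorem 7.** *Consider a protocol that learns to error $\varepsilon\le1/400$. For a fixed value of the shared randomness, let $\omega(\rho)$ be the server's state before its final measurement. Suppose that for every such value $\mathbb E_P\,\mathcal I(\omega,P)\le B$, where $P$ is a uniformly random rank-$r$ projector. Then*
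$$B\ge\frac{rd^2}{(280\varepsilon)^2}.$$

*Proof.* Put $\eta=40\varepsilon\le1/10$. Let $U$ be a Haar-random unitary. Independently, let $\theta$ be an $m\times r$ matrix of independent complex Gaussians of variance $\eta^2/m$. Run the protocol on $P/r$, where $P$ projects onto the column space of
$$F=U\begin{pmatrix}I_r\\ \theta\end{pmatrix}.$$
This $P$ is uniformly distributed.

Let $\hat\theta$ be the lower-left $m\times r$ block of $rU^\dagger\hat\rho U$, and let $T$ be its polar factor. Thus $\|T\|\le1$, $\|T\|_F^2\le r$ and $\langle T,\hat\theta\rangle=\|\hat\theta\|_1$. We bound $\mathbb E\langle T,\theta\rangle$ from both sides.

The lower-left block of $U^\dagger PU$ is $\theta(I+\theta^\dagger\theta)^{-1}$, which is within trace norm $\|\theta\|_3^3$ of $\theta$. When the protocol succeeds, we therefore have $\|\hat\theta-\theta\|_1\le r\varepsilon+\|\theta\|_3^3$, and so
$$\langle T,\theta\rangle\ge\|\theta\|_1-2r\varepsilon-2\|\theta\|_3^3.$$
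In all cases $\langle T,\theta\rangle\ge-\|\theta\|_1$. The success probability is at least $2/3$ for every $(U,\theta)$, so
$$\mathbb E\langle T,\theta\rangle\ge\tfrac13\mathbb E\|\theta\|_1-2r\varepsilon-2\mathbb E\|\theta\|_3^3.$$
The Gaussian moments are $\mathbb E\|\theta\|_2^2=\eta^2r$ and $\mathbb E\|\theta\|_4^4=\eta^4r(m+r)/m\le2\eta^4r$. Hölder's inequality gives $\mathbb E\|\theta\|_1\ge\eta r/\sqrt2$ and $\mathbb E\|\theta\|_3^3\le\sqrt2\eta^3r$. Consequently,
$$\mathbb E\langle T,\theta\rangle\ge\eta r\Big(\frac1{3\sqrt2}-\frac1{20}-\frac{2\sqrt2}{100}\Big)\ge\frac{\eta r}7.\tag{5}$$

For the other side, fix $U$ and the shared randomness. If $\theta$ moves with velocity $H$, then $P=FF^+$ moves with velocity $X+X^\dagger$, where
$$X=(I-P)\,U\begin{pmatrix}0\\H\end{pmatrix}F^+\in\mathcal X_P.$$
Since $F^\dagger F\succeq I$, the linear map $H\mapsto X$ is a contraction. Let $J_a$ be the Fisher information of $\omega(P/r)$ along the $a$-th real coordinate of $\theta$. It follows that $\sum_aJ_a\le\mathcal I(\omega,P)$.

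Each real coordinate has variance $\eta^2/(2m)$. Gaussian integration by parts and (J4) give
$$\mathbb E\langle T,\theta\rangle=\frac{\eta^2}{2m}\sum_a\mathbb E\,\partial_a\mathbb E[T_a\mid\theta]\le\frac{\eta^2}{2m}\,\mathbb E\sum_a\sqrt{J_a\,\mathbb E[T_a^2\mid\theta]}.$$
Average over $U$ and the shared randomness, and apply Cauchy–Schwarz. The result is $\mathbb E\langle T,\theta\rangle\le\frac{\eta^2}{2m}\sqrt{rB}$. Comparing with (5) gives $B\ge4rm^2/(49\eta^2)\ge rd^2/(280\varepsilon)^2$. $\blacksquare$

One bound holds for every channel $\Phi$. Applying (J3) with $W=P/\sqrt r$ and $\dot W=X/\sqrt r$, and then (J2), we get
$$J_P^\Phi(X)\le\frac4r\|X\|_F^2,\qquad\text{and hence}\qquad\mathcal I(\Phi,P)\le8d.\tag{6}$$

### 3.1 Messages without entanglement

**Proposition 8.** *For every instrument $\Phi$ with $L$ outcomes and output dimension $k$, and every $P$, we have $\mathcal I(\Phi,P)\le8\kappa/r$.*

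*Proof.* The term $dr$ in $\kappa$ is covered by (6).

The form $J_P^\Phi$ depends on $X$ only through $\Phi(X+X^\dagger)$, which lies in a real space of dimension $Lk^2$. So its rank is at most $Lk^2$. Its eigenvalues are at most $4/r$ by (6), and thus $\mathcal I(\Phi,P)\le4Lk^2/r$.

For the term $dk$, write $\Phi(Y)=\sum_\alpha A_\alpha YA_\alpha^\dagger$ with each $A_\alpha$ mapping into a single classical block. Then $\operatorname{rank}A_\alpha\le k$ and $\sum_\alpha\|A_\alpha\|_F^2=d$. Let $\Pi_\alpha$ project onto the range of $PA_\alpha^\dagger$, and form the block rows
$$W=r^{-1/2}[A_\alpha P]_\alpha,\qquad\dot W=r^{-1/2}[A_\alpha X\Pi_\alpha]_\alpha.$$
They satisfy $WW^\dagger=\Phi(P)/r$ and $\dot WW^\dagger=\Phi(X)/r$. By (J3),
$$J_P^\Phi(X)\le\frac4r\sum_\alpha\|A_\alpha X\Pi_\alpha\|_F^2.$$
Take orthonormal bases $(e_a)$ of the range of $P$ and $(f_b)$ of its kernel. Summing over the basis $\{f_be_a^\dagger,\ \mathrm if_be_a^\dagger\}$ of $\mathcal X_P$ gives
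$$\mathcal I(\Phi,P)\le\frac8r\sum_\alpha\|A_\alpha\|_F^2\operatorname{tr}\Pi_\alpha\le\frac{8dk}r.\qquad\blacksquare$$

*Proof of the lower bound in Theorem 1.* Fix the shared randomness. The server starts with a state that does not depend on $\rho$. By (J2), its instruments do not increase $\mathcal I$.

Just before a user speaks, the server's state has the form $\bigoplus_z\omega_z$, where $z$ records the announcements. Afterwards it is $\bigoplus_z\omega_z\otimes\Phi^{(z)}(\rho)$. By (J5) and Proposition 8, this step adds at most $8\kappa/r$ to $\mathcal I$. Theorem 7 therefore applies with $B=8n\kappa/r$, which gives $n=\Omega(r^2d^2/(\kappa\varepsilon^2))$. $\blacksquare$

### 3.2 Messages with entanglement

For an assisted user, let $\Phi(\rho)$ be the joint state of the message and the server's half of the shared state. This is a channel, but its output dimension is unbounded, so the rank argument no longer applies. We use instead that discarding the message leaves a state $\chi_S$ that does not depend on $\rho$.

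**Proposition 9.** *Every such channel satisfies $\mathbb E_P\,\mathcal I(\Phi,P)\le64\kappa_{\rm ent}/r$.*

We restrict $\Phi$ to a randomly embedded qubit and compare it with a constant channel. The comparison uses square roots of Choi matrices, in the spirit of the continuity theorem for Stinespring dilations [KSW08].

*Proof.* By (6), it suffices to prove the bound $64Lk^2/r$.

*Step 1: a random direction.* Let $V_0$ and $V_1$ consist of the first $r$ and the next $r$ columns of a Haar-random unitary. Put $P=V_0V_0^\dagger$ and $X=V_1V_0^\dagger$, so that $\|X\|_F^2=r$. Given $P$, the law of $X$ is invariant under unitaries of $\ker P$ acting on the left and unitaries of the range of $P$ acting on the right. It is therefore isotropic in $\mathcal X_P$, and
$$\mathbb E\,\mathcal I(\Phi,P)=2m\,\mathbb EJ_P^\Phi(X).\tag{7}$$

*Step 2: comparison with a constant channel.* Let $\tau=\Phi(I/d)$. All outputs of $\Phi$ are supported on the support of $\tau$, and we take inverses there. Define
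$$\Gamma(Y)=\tau^{-1/4}\Phi(Y)\tau^{-1/4}.$$

The $2\times2$ block matrix $C$ with blocks $C_{ab}=\Phi(V_aV_b^\dagger/r)$ is positive semidefinite. Let $S=C^{1/2}$, with blocks $S_{ab}$, and let $S_*=I_2\otimes\tau^{1/2}$. Set
$$W=[S_{00},\ S_{01}],\qquad\dot W=[S_{10}+S_{01},\ S_{11}-S_{00}].$$
Then $WW^\dagger=C_{00}=\Phi(P/r)$, and
$$\dot WW^\dagger=C_{10}+\big(S_{01}S_{00}^\dagger-S_{00}S_{01}^\dagger\big).$$
The bracket is anti-Hermitian, so $\dot WW^\dagger+W\dot W^\dagger=\Phi(X+X^\dagger)/r$. By (J3),
$$J_P^\Phi(X)\le4\|\dot W\|_F^2\le8\|S-S_*\|_F^2.$$

Put $Q=S+S_*$ and $E=S^2-S_*^2$. Then $2E=Q(S-S_*)+(S-S_*)Q$. In an eigenbasis of $Q$, the inequality between the arithmetic and geometric means gives
$$\|S-S_*\|_F\le\|Q^{-1/2}EQ^{-1/2}\|_F\le\|S_*^{-1/2}ES_*^{-1/2}\|_F.$$
The second inequality holds because $Q\succeq S_*$ implies $\|Q^{-1/2}S_*^{1/2}\|\le1$. The blocks of $E$ are $\Phi(Y_{ab})$, where $Y_{ab}=V_aV_b^\dagger/r-\delta_{ab}I/d$. Therefore
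$$J_P^\Phi(X)\le8\sum_{a,b\in\{0,1\}}\|\Gamma(Y_{ab})\|_F^2.$$

Each $Y_{ab}$ is a Haar-random conjugate of a fixed traceless matrix whose squared Frobenius norm is at most $1/r$. Conjugation acts irreducibly on traceless matrices, so Schur's lemma gives
$$\mathbb EJ_P^\Phi(X)\le\frac{32\,\|\Gamma\|_{\rm HS}^2}{r(d^2-1)},\qquad\text{where }\|\Gamma\|_{\rm HS}^2=\sum_{x,y\in[d]}\|\Gamma(e_xe_y^\dagger)\|_F^2.\tag{8}$$

*Step 3: the communication constraint.* Let $C_\Phi=\sum_{x,y}e_xe_y^\dagger\otimes\Phi(e_xe_y^\dagger)\succeq0$. This matrix is block diagonal in the classical symbol, and tracing out the whole message leaves $I_d\otimes\chi_S$.

Every $Z\succeq0$ with a tensor factor $\mathbb C^k$ satisfies $Z\preceq k\,I_k\otimes\operatorname{tr}_{\mathbb C^k}Z$. Indeed, the right side is the sum of the conjugates of $Z$ by the $k^2$ Pauli operators on that factor. Applying this to each classical block yields
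$$C_\Phi\preceq k\,I_d\otimes I_{Lk}\otimes\chi_S.$$
The partial trace of $C_\Phi$ over its first factor is $d\tau$. Bounding the first occurrence of $C_\Phi$ in the following trace, we obtain
$$\|\Gamma\|_{\rm HS}^2=\operatorname{tr}\big[C_\Phi\,(I\otimes\tau^{-1/2})C_\Phi(I\otimes\tau^{-1/2})\big]\le kd\operatorname{tr}(I_{Lk}\otimes\chi_S)=dLk^2.$$
Combining this with (7), (8) and $md\le d^2-1$ proves the proposition. $\blacksquare$

*Proof of the lower bound in Theorem 2.* Fix the shared randomness. The server's state is $\bigotimes_i\Phi^{(i)}(\rho)$ for fixed assisted channels $\Phi^{(i)}$. By (J5) and Proposition 9, Theorem 7 applies with $B=64n\kappa_{\rm ent}/r$. $\blacksquare$

## 4 One-bit messages with entanglement and feedback

Proposition 9 leaves room for a few states at which one assisted bit is very informative. Feedback lets the users rotate the unknown state into that small set. To read the information out, the server uses the following consequence of the purification approach to tomography [PSTW25].

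**Lemma 10.** *Given $u$ copies of a state $\sigma$ on $\mathbb C^d$ with $\|\sigma\|\le4/d$, one can output $\hat\sigma$ with $\|\hat\sigma-\sigma\|=O(u^{-1/2})$ with probability at least $0.9$.*

*Proof.* There is a channel that turns $\sigma^{\otimes u}$ into $u$ copies of one uniformly random purification of $\sigma$ in $\mathbb C^d\otimes\mathbb C^d$ [TWZ25]. View the purification as a $d\times d$ matrix $M$ with $MM^\dagger=\sigma$.

Hayashi's covariant pure-state measurement [Hay98] returns, up to a phase,
$$V=\sqrt{1-\zeta}\,M+\sqrt\zeta\,G,$$
where $\mathbb E\zeta\le d^2/u$ and $G$ is uniform on the unit sphere of $M^\perp$. We can write $G$ as the normalization of $Z-\operatorname{tr}(M^\dagger Z)M$ for a standard complex Gaussian matrix $Z$. Hence, with probability at least $0.9$, both $\|G\|=O(d^{-1/2})$ and $\zeta=O(d^2/u)$. For $\hat\sigma=VV^\dagger$ we then have
$$\|\hat\sigma-\sigma\|\le\sqrt\zeta\,(\|M\|+\|G\|)^2=O(u^{-1/2}).\qquad\blacksquare$$

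*Proof of Theorem 3.* Let $\rho=\psi\psi^\dagger$ and $m=d-1$. First run the protocol of Theorem 4 with accuracy parameter $1/(10\sqrt d)$, which takes $O(d^3)$ users. With probability at least $0.9$, its output is within trace norm $d^{-1/2}$ of $\rho$.

The server announces this estimate, and the remaining users rotate it to the first vector of the standard basis $e_0,\dots,e_m$. Up to a phase, their state is now
$$\psi=\alpha e_0+\sum_{i=1}^m\theta_ie_i,\qquad\|\theta\|^2\le\frac1{4d},\qquad\alpha=\sqrt{1-\|\theta\|^2}.$$
Each of these users shares with the server the state
$$\chi=\frac1{\sqrt2}\Big(e_0\otimes e_0+\frac1{\sqrt m}\sum_{i=1}^me_i\otimes e_i\Big).$$
On $\psi$ and their half of $\chi$, the user measures the projector onto the span of the orthonormal vectors
$$f_i=(e_0\otimes e_i+e_i\otimes e_0)/\sqrt2,\qquad i\in[m],$$
and sends the one-bit outcome.

We have $(f_i^\dagger\otimes I)(\psi\otimes\chi)=g_i/2$, where $g_i=\alpha e_i/\sqrt m+\theta_ie_0$. Since $\sum_i\|g_i\|^2=1$, the measurement accepts with probability $1/4$. The server's half is then in the state $\sigma=\sum_ig_ig_i^\dagger$, which satisfies
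$$\|\sigma\|=\frac{\alpha^2}m+\|\theta\|^2\le\frac4d,\qquad\sigma_{0i}=\frac{\alpha\theta_i}{\sqrt m}\quad(i\in[m]).$$

With $n'$ such users, where $n'$ exceeds a universal constant, at least $n'/8$ accept with probability at least $0.9$. Lemma 10 then estimates the vector $\alpha\theta$ to Euclidean error $O(\sqrt{d/n'})$.

On the ball $\|\theta\|^2\le1/8$, the map $\theta\mapsto\alpha\theta$ has a symmetric real Jacobian with eigenvalues at least $3/4$. So the point of this ball that best fits the estimate is within $O(\sqrt{d/n'})$ of $\theta$. It determines $\rho$ to the same order in trace norm. Taking $n'=O(d/\varepsilon^2)$ gives error $\varepsilon$ with probability at least $0.7$. $\blacksquare$

## A Helper lemmas

### A.1 A net of ordered eigenbases

*Proof of Lemma 6.* Let $\mathcal N$ be a $\gamma^2$-net of the unit sphere of $\mathbb C^d$ with at most $(3/\gamma^2)^{2d}$ points. Let $\mathcal F_\ell$ consist of the Gram–Schmidt orthonormalizations of all linearly independent $\ell$-tuples from $\mathcal N$.

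Write $\Delta=\sum_i\lambda_iv_iv_i^\dagger$ with orthonormal $v_i$ and $|\lambda_1|\ge|\lambda_2|\ge\dots>0$. Choose $u_i\in\mathcal N$ within $\gamma^2$ of $v_i$. Process the indices in order, and let $\Pi_i$ project onto the span of the vectors $u_{i'}$ kept before step $i$. Keep $i$ if $\|\Pi_iv_i\|\le\gamma$, and discard it otherwise.

For a kept index, $(I-\Pi_i)u_i$ is within $2\gamma$ of $v_i$, and in particular it is nonzero. Let $w_i$ be its normalization. Then
$$\|w_iw_i^\dagger-v_iv_i^\dagger\|_1=2\operatorname{dist}(v_i,\mathbb Cw_i)\le4\gamma.$$
Set $\Delta'=\sum_{i\text{ kept}}\lambda_iw_iw_i^\dagger$. After reindexing, it has the required ordering and prefix properties.

It remains to bound the discarded eigenvalues. Suppose that $a$ of the first $\ell$ indices are kept and $b$ are discarded. The projector $\Pi=\Pi_{\ell+1}$ has rank $a$. Among these indices, the kept ones satisfy $\|\Pi v_i\|^2\ge1-\gamma^4$ and the discarded ones satisfy $\|\Pi v_i\|^2>\gamma^2$. Since the $v_i$ are orthonormal,
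$$a\ge\sum_{i\le\ell}\|\Pi v_i\|^2\ge a(1-\gamma^4)+b\gamma^2.$$
Thus $b\le\gamma^2\ell$ for every $\ell$. Summation by parts gives $\sum_{i\text{ discarded}}|\lambda_i|\le\gamma^2\|\Delta\|_1$. Altogether, $\|\Delta-\Delta'\|_1\le(4\gamma+\gamma^2)\|\Delta\|_1\le5\gamma\|\Delta\|_1$. $\blacksquare$

### A.2 Properties of quantum Fisher information

**(J1)** The velocity $\dot\sigma$ of a curve of positive semidefinite matrices vanishes when compressed to $\ker\sigma$. For any such $\dot\sigma$, the equation $\dot\sigma=(\Lambda\sigma+\sigma\Lambda)/2$ has a Hermitian solution $\Lambda$ that is linear in $\dot\sigma$. The objective defining $J$ equals $\operatorname{tr}\sigma\Lambda^2-\operatorname{tr}\sigma(O-\Lambda)^2$. Hence $J=\operatorname{tr}\sigma\Lambda^2$.

**(J2)** The adjoint of a channel satisfies Kadison's inequality $\Phi^*(O)^2\preceq\Phi^*(O^2)$. So $\Phi^*(O)$ achieves at least as large a value before the channel as $O$ does after it.

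**(J3)** We have $\operatorname{tr}(O\dot\sigma)\le2\|OW\|_F\|\dot W\|_F$ and $\operatorname{tr}(O^2\sigma)=\|OW\|_F^2$. Maximizing over the value of $\|OW\|_F$ gives the bound.

**(J4)** For a measurement $\mathsf M$, put $O=\int T\,d\mathsf M$, so that $O^2\preceq\int T^2\,d\mathsf M$. Optimizing over multiples of $O$ in the definition of $J$ gives $(\operatorname{tr}O\dot\sigma)^2\le J\operatorname{tr}(O^2\sigma)\le J\,\mathbb ET^2$.

**(J5)** Let $\Lambda_z$ and $\Lambda'_z$ solve the equation in (J1) for $\omega_z$ and $\sigma_z$. Then $\bigoplus_z(\Lambda_z\otimes I+I\otimes\Lambda'_z)$ solves it for $\bigoplus_z\omega_z\otimes\sigma_z$. The cross terms in $J$ vanish because $\operatorname{tr}(\sigma_z\Lambda'_z)=\operatorname{tr}\dot\sigma_z=0$.
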